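# Crowd-MECS with Limited Storage: The Limits of Equilibrium Uniqueness and One-Dimensional Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile edge caching and sharing (Crowd-MECS), a content provider (CP) shares revenue with edge devices (EDs) that cache its contents and serve other EDs. Jiang *et al.* treat one content at a time, prove that the EDs' equilibrium is unique, and tune the sharing ratio by golden section search. They leave open the case where $N$ contents compete for limited storage. We determine how far both results extend to this case. We consider finite mixtures of uniformly distributed ED classes, under parameter conditions that include their default setting.

The equilibrium is unique for every population if and only if at most one content is smaller than the largest. With sizes 1 and 2, finding an approximate equilibrium is PPAD-hard at constant accuracy.

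Our main result concerns the CP's choice of one common ratio. Even if all sizes are equal and each ED stores one content, the optimal profit is NP-hard to approximate within $(1-\epsilon)\Gamma$. If cloud delivery breaks even, then $\Gamma=(1+1/B)N$, where $B$ is the serving capacity. If it is profitable, then $\Gamma=(1+\sqrt\kappa)^2/(1+2\sqrt\kappa)$, where $\kappa$ is the ratio of the edge margin to the cloud margin. Conversely, for equal sizes, a polynomial-size grid always contains a ratio that is optimal within $(1+\epsilon)\Gamma$, provided that cloud delivery breaks even or $\kappa\ge3+2\sqrt2$.

## I. Introduction

### A. Background and Motivation

A CP can reduce its delivery cost by paying its own customers to cache and forward contents. Jiang *et al.* [1] model this as a Stackelberg game. The CP announces a revenue sharing ratio. Each ED then becomes an *agent* who caches and serves the content, a *requester* who only consumes it, or an *alien* who stays out. For one content and uniform types, they prove that the EDs' equilibrium is unique. They also describe the profit as piecewise and unimodal, and search for its maximizer in $O(\log(1/\epsilon))$ steps.

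A real device cannot hold a whole catalog, so its decisions about different contents are coupled. This is the first open direction listed in [1].

Several works study related storage constraints. Goemans *et al.* [2] analyze caching games in which each content has a fixed total reward. Li *et al.* [3] study evolutionary caching dynamics with several files and a given reward rate. Sedghani *et al.* [4] consider competing CPs and prove uniqueness when storage does not bind. These works do not determine how well a sharing ratio can be optimized.

Outside caching, uniqueness under substitutability is well understood [5], [6], and multiclass Wardrop equilibria on general networks are PPAD-hard [7]. Closest to our main lower bound, Sugishita and Carvalho [8] prove NP-completeness of bilevel linear programming and pricing with a single leader variable. We borrow their idea of encoding a truth assignment in one scalar. Their follower can be an arbitrary linear program, whereas ours only picks the best of at most three contents. This restriction leads to a finite approximation threshold. In combinatorial contracts, where a principal also chooses one sharing ratio, a geometric grid gives an approximation scheme [9]. We show that Crowd-MECS with limited storage admits no such scheme unless P = NP.

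### B. Solution and Contribution

We keep the payoffs of [1], add a storage limit, and ask two questions:

- For which catalogs does the EDs' equilibrium remain unique?
- When it is unique, how well can the CP choose its ratio?

Both answers come from one feature of [1]. Some agents would otherwise have been requesters, while others join only for the reward. An agent of the first kind adds supply and also removes demand. An ED that switches contents can therefore affect one of them more than the other. We use this asymmetry as an amplifier and build circuits from it.

Under the parameter conditions (1) below, our contributions are as follows.

- *Exact Condition for Uniqueness:* The equilibrium is unique for every population exactly when at most one content is smaller than the largest (Theorem 1).
- *Hardness of Stage II:* With sizes 1 and 2, finding an approximate equilibrium is PPAD-hard, even if agents are almost fully utilized (Theorem 2).
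- *Approximation Threshold of Stage I:* For equal sizes, we bound the loss of a simple grid (Theorem 3). Unless P = NP, no efficiently computable list of ratios does better when cloud delivery breaks even or $\kappa\ge3+2\sqrt2$ (Theorem 4). At the default parameters of [1], the best factor lies between $9/5$ and $2$.

Sections II and III give the model and the game. Sections IV and V analyze the two stages. Section VI evaluates the bounds, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. Network Model

There are one CP, a continuum of EDs, and $N$ contents of sizes $\sigma_1,\dots,\sigma_N>0$. Agents fetch contents from the cloud. Each agent can serve up to $B$ requesters per cached content, and the cloud serves the remaining requesters. An upload or a download costs an ED $s$.

### B. CP Model

The CP charges $p$ per content and pays $d$ per cloud delivery ($s_{\rm CD}$ in [1]). It chooses one sharing ratio $\eta$ for the catalog, so an agent nets $r=\eta p-s$ per request served. Nobody caches when $r\le0$. We therefore treat $r\in[0,\bar r]$, with $\bar r=p-s$, as the CP's decision.

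Throughout, $p,s,d,B$ are fixed rationals with

$$0<s<d\le p,\qquad p+s<1,\qquad B\ge1,\qquad \bar rB<1. \tag{1}$$

The last condition says that the highest caching cost, which is 1, is prohibitive. The default values $(p,s,d,B)=(0.5,\,0.1,\,0.4,\,2)$ of [1] satisfy (1).

### C. ED Model

An ED has a storage $C$ and, for each content $k$, a valuation $w_k$ and a caching cost $c_k$. A *population* is a finite list of classes. Each class has a mass and a storage, and its $w_k$ and $c_k$ are independent and uniform on given nondegenerate subintervals of $[0,1]$. All data are rational and written in binary. Scaling all masses only scales the profit. The model of [1] has one content and one class.

## III. Two-Stage Stackelberg Game Formulation

### A. Strategies and Payoffs of EDs

Let $\Psi_k$ be the sharing benefit of an agent for content $k$. As in [1], the payoffs of an agent, a requester and an alien are $w_k-p-s-c_k+\Psi_k$, $w_k-p-s$ and $0$. Payoffs add over contents.

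Caching $k$ thus yields the *surplus* $\Psi_k-\theta_k$ over the better of the other two roles, where

$$\theta_k=c_k+(p+s-w_k)^+$$

is the *effective cost*. Each ED caches a set of maximum total surplus among those of size at most $C$. Ties have probability zero.

Call an ED a *fan* of $k$ if $w_k>p+s$. The requesters of $k$ are exactly the fans who do not cache it. Table I lists the resulting quantities.

**Table I. Key Notations**

| Symbol | Meaning |
|---|---|
| $D_k$ | mass of fans of $k$, assumed positive |
| $A_k,\ R_k$ | masses of agents and requesters of $k$, given $\Psi$ |
| $X_k=\min\{B,R_k/A_k\}$ | *load* per agent, equal to $B$ if $A_k=0$ |
| $S_k=X_kA_k$ | requests served by agents |
| $E$ | total mass of copies cached by non-fans |

Content $k$ is *saturated* if $X_k=B$. Otherwise $S_k=R_k$. Since $R_k\ge X_kA_k$ and $A_k+R_k\ge D_k$, we always have

$$R_k\ge D_k\,\frac{X_k}{1+X_k}. \tag{2}$$

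### B. Stackelberg Equilibrium Definition

**Definition 1.** A vector $\Psi\in[0,rB]^N$ is an *$\epsilon$-equilibrium* if $|\Psi_k-rX_k(\Psi)|\le\epsilon$ for all $k$. It is an *equilibrium* if this holds with $\epsilon=0$.

Summing the profit of [1] over contents gives two equivalent expressions:

$$V=(p-d)\sum_kA_k+\sum_k\big[(\bar r-r)S_k+(p-d)(R_k-S_k)\big], \tag{3}$$

$$V=(p-d)\Big(E+\sum_kD_k\Big)+(d-s-r)\sum_kS_k. \tag{4}$$

When the equilibrium is unique, we write $\Psi(r)$, $V(r)$, and so on. The CP's goal in Stage I is $V^*=\max_rV(r)$.

## IV. EDs' Equilibrium Analysis in Stage II

### A. Existence and Uniqueness

Call the sizes *nearly equal* if at most one content is smaller than the largest.

**Theorem 1.** *Fix the sizes and $r\in(0,\bar r]$. Every population has an equilibrium. The equilibrium is unique for every population if and only if the sizes are nearly equal.*

**Proposition 1.** *Suppose the sizes are nearly equal.*

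1. *For $r\le r'$ and all $k$, we have $0\le\Psi_k(r')-\Psi_k(r)\le B(r'-r)$.*
2. *The values of $r$ at which $k$ is saturated form a closed interval containing 0, and $S_k$ is nondecreasing on it.*
3. *$\sum_kA_k(r)$ is nondecreasing.*

Both are proved in Appendix A. Unequal sizes alone do not cause multiplicity. If no agent were a fan, each $\Psi_k$ would be a nonincreasing function of $A_k$ alone, and the game would have a concave potential. The counterexample needs both kinds of agents.

### B. Complexity of the Equilibrium

Write $[u]=\min\{1,\max\{0,u\}\}$. A *circuit* has $n$ variables, each defined by one gate of the form

$$z=[a],\quad z=[a+\max(z',z'')],\quad z=[a+\min(z',z'')],\quad z=[a+z'-z''],\quad z=t.$$

Here $a\in[-1,1]$ is a rational constant, $t$ is an external input, and cycles are allowed.

**Proposition 2.** *Fix rationals $r_0\in(0,\bar r]$ and $\rho\in(0,B)$. There is $\gamma_0>0$ such that, given a circuit and rationals $\delta\in(0,1)$ and $\gamma\in(0,\gamma_0]$, one can construct the following instance in polynomial time.*

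*It has $O(n\log\frac{n}{\gamma\delta})$ contents, one output content per variable, and total mass $O(n^2)$ regardless of $\gamma$ and $\delta$. Put $\psi=\rho r_0$ and $\omega=\gamma\psi$, and call $y_k=(\Psi_k-\psi)/\omega$ the signal of content $k$.*

1. *Let $r=r_0(1+\gamma t)\le\bar r$ with $t\in[0,1]$. At every equilibrium, the output signals lie in $[-\delta,1+\delta]$ and satisfy all gates up to $\delta$. Without input gates, this holds at every $\omega$-equilibrium, and all loads are within $3\gamma\rho$ of $\rho$.*
2. *For every $r$, the output signals at every equilibrium are at most $1+\delta$.*
3. *All sizes and storages are 1 or 2. Without subtraction gates, they are all 1.*
4. *Items 1 and 2 persist for these contents if we add new contents, ignored by the old EDs, and new EDs who are fans of no old content. Among old contents, the new EDs may cache only outputs, and those able to do so must have total mass at most 1.*

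The proof is in Appendix B. At load $\rho$, a new agent lowers $R_k-\rho A_k$ by $1+\rho$ if she is a fan, and by $\rho$ otherwise. A group of fans can therefore hold $\Psi_k$ in place against a larger group of non-fans. Repeating this gain along a chain makes influence flow in one direction.

**Theorem 2.** *Fix rationals $r\in(0,\bar r]$ and $\rho\in(0,B)$, and a neighborhood of $\rho$. For some constant $\epsilon>0$, finding an $\epsilon$-equilibrium is PPAD-hard. This holds even if all sizes and storages are 1 or 2, and all loads at every $\epsilon$-equilibrium lie in that neighborhood.*

The proof is in Appendix C.

## V. CP's Profit Maximization in Stage I

In this section the sizes are nearly equal, so $V(r)$ is well defined and continuous. An *$\alpha$-shortlist* is a list of decisions that contains some $r$ with $V(r)\ge V^*/\alpha$. To use it, the CP needs the equilibrium at each listed point. The search algorithm of [1] likewise takes the equilibrium as given.

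For $p>d$, let $\kappa=(p-s)/(p-d)$. Define

$$\Gamma=\begin{cases}(1+1/B)\,N,&p=d,\\[1mm] \dfrac{(1+\sqrt\kappa)^2}{1+2\sqrt\kappa},&p>d.\end{cases}$$

### A. Algorithm Design

**Algorithm 1 (Geometric Grid).** Given $\epsilon\in(0,1)$, let $q=1+\epsilon/3$. Output $0$, $\bar r$, and the points $\bar r\,q^i/(1+q^i)$ for all integers $|i|\le P/\epsilon$. Here $P$ is a sufficiently large polynomial in the input length and $\log(1/\epsilon)$.

**Theorem 3.** *For nearly equal sizes, Algorithm 1 outputs a $(1+\epsilon)\Gamma$-shortlist if $p=d$, and a $(1+\epsilon)\max\{2,\Gamma\}$-shortlist if $p>d$.*

The proof is in Appendix D. For $p>d$, we have $\Gamma\ge2$ exactly when $\kappa\ge3+2\sqrt2$.

### B. Lower Bound

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always outputs a $(1-\epsilon)\Gamma$-shortlist, even if all sizes and storages equal 1. Unless NP = coNP, this remains true for deterministic algorithms with an oracle that approximates $\Psi(r)$ to any polynomial number of bits.*

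The proof is in Appendix E. A single ratio is a list of length one, so the theorem covers ordinary approximation algorithms. Its second part covers adaptive methods such as golden section search.

In the hard instance, a negligible part of the market reads a truth assignment from the digits of $r$ and tests a formula. Normally, fans cache their own favorite content, which leaves few requests to serve. At a suitable encoding of a satisfying assignment, almost every group of fans caches another group's favorite instead. These fans become requesters of their own favorite, and the profit jumps.

## VI. Numerical Illustration

Table II evaluates Theorems 3 and 4 for $s=0.1$, $d=0.4$ and $B=2$, at prices from the range simulated in [1]. Factors $1\pm\epsilon$ are omitted.

**Table II. Approximation Factors in Stage I**

| $p$ | $\kappa$ | Lower bound | Algorithm 1 |
|---|---|---|---|
| 0.40 | – | $1.5N$ | $1.5N$ |
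| 0.41 | 31 | 3.55 | 3.55 |
| 0.42 | 16 | 2.78 | 2.78 |
| 0.45 | 7 | 2.11 | 2.11 |
| 0.50 | 4 | 1.80 | 2 |

## VII. Conclusion

With limited storage, the uniqueness theorem of [1] extends to all populations exactly for nearly equal sizes. Efficient optimization of the sharing ratio fails even for equal sizes, unless P = NP. We identified the exact shortlist threshold for $p=d$ and for $\kappa\ge3+2\sqrt2$.

Three limitations remain. For smaller $\kappa$, we only place the threshold between $\Gamma$ and 2. We give no polynomial-time algorithm for the unique Stage II equilibrium. Finally, Theorem 4 uses exponentially narrow cost intervals, so it does not apply to populations with widely dispersed costs.

## Appendix A: Proof of Theorem 1 and Proposition 1

**Convention for all constructions.** We specify a class by its mass, at most one content of which it is a fan, and a *menu* of contents with nominal costs. Unless stated otherwise, its storage is the largest size on its menu. *Passive fans* have an empty menu and storage 1.

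For a small *blur* $b>0$, the class is realized as follows.

- The valuation is uniform on $[p+s,1]$ for the favorite content, and on $[p+s-b/2,\,p+s]$ for the others.
- A menu content of nominal cost $\theta$ has $c_k$ uniform on $[\theta,\theta+b/2]$. Its effective cost lies in $[\theta,\theta+b]$.
- Any other content has $c_k$ uniform on $[(1+\bar rB)/2,\,1]$ and is never cached.

**Existence.** Ties have probability zero, so $A_k$ and $R_k$ are continuous in $\Psi$. Since $A_k+R_k\ge D_k>0$, so is $X_k$. Brouwer's theorem gives an equilibrium.

**Nearly equal sizes.** Let $\sigma$ be the largest size, and consider an ED with storage $C$. If there is a smaller content and it fits beside $\lfloor C/\sigma\rfloor$ large ones, she caches it whenever its surplus is positive. All other contents compete for $\lfloor C/\sigma\rfloor$ slots, which go to the highest positive surpluses. This gives the following property.

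> $(*)$ If $\Psi'_k-\Psi_k\ge0$ and $\Psi'_k-\Psi_k\ge\Psi'_j-\Psi_j$ for all $j$, then almost every agent of $k$ under $\Psi$ remains one under $\Psi'$. Hence $A_k(\Psi')\ge A_k(\Psi)$ and $X_k(\Psi')\le X_k(\Psi)$.

We now use the standard extremal argument for substitutes (cf. [6]). Let $\Psi,\Psi'$ be equilibria for $r\le r'$. Suppose $\Psi-\Psi'$ has a positive maximum at $k$. Then $(*)$ gives $\Psi_k=rX_k(\Psi)\le r'X_k(\Psi')=\Psi'_k$, a contradiction. So $\Psi\le\Psi'$, and taking $r=r'$ gives uniqueness.

At a coordinate $k$ maximizing $\Psi'-\Psi$, property $(*)$ gives $\Psi'_k\le r'X_k(\Psi)\le\Psi_k+B(r'-r)$. This proves item 1 of Proposition 1.

It follows that $rB-\Psi_k(r)$ is continuous and nondecreasing, and it vanishes at 0. Its zero set is the set where $k$ is saturated. On this interval $\Psi_k$ grows at the maximal rate $B$, so $(*)$ shows that $S_k=BA_k$ is nondecreasing. This proves item 2. Item 3 holds because the number of contents an ED caches is nondecreasing in $\Psi$.

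**Other sizes.** Relabel so that $\sigma_1>\sigma_2\ge\sigma_3$. Give every content passive fans of mass 2. For each $k\le3$, add non-fans of mass $K$ with menu $\{k\}$ at cost 0. Measure costs and benefits in units of $r/K$, take blur $1/100$, and add the following classes.

- Fans of 1, of mass 3, with costs $(0,\frac54,\frac54)$ for contents $(1,2,3)$. Their storage is $\max\{\sigma_1,\sigma_2+\sigma_3\}$, which is less than $\sigma_1+\sigma_3$.
- For $j=2,3$, fans of $j$, of mass 2, with cost 0 for $j$ and cost $\frac12$ for 1.

Suppose these three classes cache their favorites. As $K\to\infty$, the benefits tend to $(2,2,2)$. Each class gets surplus 2, against at most $\frac32$ from deviating.

Suppose instead that the first class caches $\{2,3\}$ and the other two cache 1. The benefits tend to $(5,4,4)$. The first class gets $\frac{11}2$ against at most 5, and the others get $\frac92$ against 4.

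All preferences are strict by more than the blur. Both profiles are therefore equilibria for large $K$. ∎

## Appendix B: Proof of Proposition 2

**Constants.** Put $\lambda=1+\frac1{3\rho}$ and $Q=\rho(K+1)+\frac23$, where the integer $K$ is so large that $(Q-2)/(2+\lambda)>\rho$. Then

$$\rho_-:=\frac{Q-1}{K+1}\;<\;\rho\;<\;\rho_+:=\min\Big\{B,\ \frac{Q}{K+\lambda},\ \frac{Q-2}{2+\lambda}\Big\}.$$

Choose a rational $\gamma_0\le1/20$ with $(1+\gamma_0)\rho_-<(1-\gamma_0)\rho$ and $(1+2\gamma_0)\rho<\rho_+$. Let $m_i=\lambda^{i-1}\gamma\delta/4$, and let $L$ be the first index with $m_L\ge2n+1$. Put $\nu=\delta/(2L+8)$, and use blur $\omega\nu$.

**Cells.** A *cell* of scale $m$ is a content $k$ together with these classes:

- *Drivers:* one or two classes of fans of $k$, each of mass $m$.
- Passive fans, who bring $D_k$ up to $Qm$.
- A *floor:* non-fans of mass $Km$ with menu $\{k\}$ at cost $\psi-\omega\nu$.
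- A *ceiling:* non-fans of mass $2Qm/\psi$ with menu $\{k\}$ at cost $\psi+\omega$.

All other EDs with $k$ on their menu are *visitors*. They will be non-fans of $k$, of total mass at most $\lambda m$.

The drivers' menus determine a *target* $F$ for the signal $y_k$:

| Target $F$ | Menu and nominal costs |
|---|---|
| $a$ | $k$ at $\psi+\omega a$ |
| $a+\max(y_i,y_j)$ | $k$ at $\psi/2+\omega a$; $i$ and $j$ at $\psi/2$ |
| $a+\min(y_i,y_j)$ | two classes, both with $k$ at $\psi/2+\omega a$; one has $i$ and the other has $j$, at $\psi/2$ |
| $a+y_i-y_j$ | $k$ at $3\psi/4+\omega a$; $j$ at $3\psi/4$; $i$ at $\psi/2$ |

A *copy* of $i$ is a cell of the second kind with $j=i$ and $a=0$. In the last row, $i$ has size 2, so the drivers choose between $\{k,j\}$ and $\{i\}$.

**Wiring.** Each non-input gate gets a cell of scale 1 that reads the output contents of its arguments. A subtraction gate reads its first argument through an extra copy of scale 1 and size 2. All other contents have size 1. An input gate gets a content with passive fans of mass $\rho$, and non-fans of mass 1 who can cache it at cost 0.

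Each gate's content is followed by a chain of copies of scales $m_1,\dots,m_L$. The last copy is the output content.

The visitor bound holds along the chains because $m_{i+1}=\lambda m_i$. Cells of scale 1 have visitors of mass at most 1. An output has visitors of mass at most $2n+1\le m_L$, including the EDs allowed in item 4. The bounds on the number of contents and the total mass follow by summing geometric series.

**Range of a cell.** Consider an $\omega$-equilibrium, and measure masses in units of $m$.

If $y_k>1+\nu$, the whole ceiling caches $k$. Then $rX_k\le\psi/2<\Psi_k-\omega$, a contradiction. This holds for every $r$ and proves item 2.

From now on let $r\in[r_0,r_0(1+\gamma)]$. If $y_k<-\nu$, neither the floor nor the ceiling caches $k$. Then $R_k\ge Q-2$ and $A_k\le2+\lambda$, so $rX_k\ge r_0\rho_+>\psi+2\omega$, again a contradiction. Hence $y_k\in[-\nu,1+\nu]$.

**Input contents.** The load of an input content is at least $\rho/2$, so at an exact equilibrium all its own non-fans cache it. Its benefit is then $r\rho/(1+u)$, where $u\le m_1$ is the mass of caching visitors. Its signal therefore lies in $[t-\delta/2,\,t]$.

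**Accuracy of a cell.** All signals lie in $[-1,2]$. In the last three rows of the table, every menu content thus has surplus at least $\psi/4-3\omega>0$.

Let $f$ be the mass of the cell's drivers who cache $k$. Comparing surpluses in each row shows that $f\ge1$ if $y_k>F+2\nu$, and that $f=0$ if $y_k<F-2\nu$. Two situations are impossible:

- If $y_k>0$ and $f\ge1$, then $R_k\le Q-1$ and $A_k\ge K+1$. So $rX_k\le r\rho_-<\psi-\omega<\Psi_k-\omega$.
- If $y_k<1$ and $f=0$, then $R_k=Q$ and $A_k\le K+\lambda$. So $rX_k\ge r_0\rho_+>\psi+2\omega>\Psi_k+\omega$.

Together with the range bound, this gives $|y_k-[F]|\le2\nu$. For a copy, only two costs are compared, and the error is at most $\nu$.

Truncation is 1-Lipschitz. The total error of a gate, its extra copy and its chain is therefore at most $\delta/2+(L+4)\nu=\delta$. Without input gates, every content is a cell. Then $rX_k$ lies in $[\psi-2\omega,\psi+3\omega]$, which gives the load bound. ∎

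## Appendix C: Proof of Theorem 2

Filos-Ratsikas *et al.* [10] prove the following for the generalized circuits of [11]. There is a constant $\epsilon_0>0$ such that, given a circuit with gates $z=1-z'$ and $z=[z'+z'']$, it is PPAD-hard to find values in $[0,1]$ satisfying every gate up to $\epsilon_0$.

Add a variable $o=[1]$. Replace the first gate by $z=[o-z']$. Replace the second by $\bar z=[o-z'']$ and $z=[1+z'-\bar z]$. Apply Proposition 2 with $r_0=r$, a rational $\delta<\epsilon_0/5$, and a constant $\gamma$ small enough for the prescribed neighborhood.

At any $\omega$-equilibrium, the truncated output signals satisfy the original gates up to $5\delta$. The accuracy $\epsilon=\omega$ is a constant. ∎

## Appendix D: Proof of Theorem 3

Normalize the total mass to 1. Below, "poly" denotes a polynomial in the input length.

**The grid.** We have $D_k\ge2^{-\rm poly}$ and $A_k\le\Pr[c_k\le rB]\le2^{\rm poly}r$. So all contents are saturated for $r\le r_{\min}$, where $r_{\min}\ge2^{-\rm poly}$.

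Let $r_{\rm top}$ be the largest grid point below $\bar r$. For large $P$, every $r^\circ<r_{\rm top}$ has a next grid point $r>r^\circ$ with

$$\bar r-r\ge(\bar r-r^\circ)/q,\qquad X_k(r)\ge X_k(r^\circ)/q\quad\text{for all }k. \tag{5}$$

Indeed, if $r$ is the first positive grid point, then $r\le\min\{r_{\min},\bar r(1-1/q)\}$. Otherwise $r\le qr^\circ$, and (5) follows from the grid spacing and $\Psi_k(r)\ge\Psi_k(r^\circ)$.

Let $r^*$ be optimal, and mark quantities at $r^*$ with a star. Note that $q^2\le1+\epsilon$.

**Case 1: $p=d$.** Here $V=(\bar r-r)\sum_kS_k$, and we may assume $V^*>0$.

We first show that $r^*<r_{\rm top}$. Some class has room for a content $k$ whose least effective cost $\theta$ is below $\bar rB$. Choose $r'$ with $r'B=(\theta+\bar rB)/2$. If $k$ is saturated at $r'$, a mass of at least $2^{-\rm poly}$ has room and positive surplus for it, and so caches something. Otherwise $A_k(r')\ge D_k/(1+B)$. All loads are at least $Br_{\min}/\bar r$ by Proposition 1, so $V^*\ge V(r')\ge2^{-\rm poly}$. Since $V(r)\le(\bar r-r)N$, the claim follows for large $P$.

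Now take $k$ with the largest $S_k^*$. Let $r^\circ$ be the largest point of $[0,r^*]$ at which $k$ is saturated, and take $r$ from (5).

- If $k$ is saturated at $r$, then $r^\circ=r^*$ and $S_k(r)\ge S_k^*$, by Proposition 1.
- Otherwise (2) and (5) give $S_k(r)=R_k(r)\ge\frac{B}{q(1+B)}D_k\ge\frac{B}{q(1+B)}S_k^*$.

In both cases $V^*\le q^2(1+1/B)N\,V(r)$.

**Case 2: $p>d$.** Put $\kappa^*=(\bar r-r^*)/(p-d)\le\kappa$ and $W_k=\kappa^*S_k+R_k-S_k$. By (3), $V^*=(p-d)\sum_k(A_k^*+W_k^*)$.

If $\kappa^*\le1$, then $W_k^*\le D_k$. Item 3 of Proposition 1 gives $V^*\le V(\bar r)+V(0)$, so one endpoint is within a factor 2.

If $\kappa^*>1$, then $r^*<d-s<r_{\rm top}$ for large $P$. Take $r$ from (5) with $r^\circ=r^*$. By (3) and Proposition 1,

$$V(r)\ge\frac{p-d}{q}\sum_k\big(A_k^*+W_k(r)\big).$$

We compare the two sums term by term.

*Subcase 2.1: $k$ is saturated at $r^*$.* Since $B\ge1$, (2) and (5) give $R_k(r)\ge D_k/(2q)$. Also, either $S_k(r)=R_k(r)$, or $k$ is still saturated and $S_k(r)\ge S_k^*$. As $W_k=(\kappa^*-1)S_k+R_k$, we get $W_k(r)\ge W_k^*/(2q)$.

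*Subcase 2.2: $k$ has load $X<B$ at $r^*$.* Then $k$ is also unsaturated at $r$. We have $W_k^*=\kappa^*XA_k^*$. By (2), (5) and $D_k\ge XA_k^*$, we have $W_k(r)\ge\kappa^*X^2A_k^*/(q(1+X))$. Hence

$$\frac{A_k^*+W_k^*}{A_k^*+W_k(r)}\le q\Big(1+\frac{\kappa^*X}{1+X+\kappa^*X^2}\Big)\le q\Big(1+\frac{\kappa^*}{1+2\sqrt{\kappa^*}}\Big)\le q\,\Gamma.$$

Summing over $k$ gives $V^*\le q^2\max\{2,\Gamma\}V(r)$. ∎

## Appendix E: Proof of Theorem 4

We reduce from satisfiability of a CNF formula with $\ell$ variables. Fix a small constant $\xi\le1/10$ such that $1/\xi$ is an integer and $2\xi\bar r\le d-s$. Put

$$J=\xi^{-2},\qquad \Delta=2^{-\ell-2},\qquad \tau=\Delta/(100J).$$

### Step 1: Encoding the formula

For $t\in[0,1]$, define $h_0=t/2-1/4$ and $h_i=|h_{i-1}|-2^{-i-2}$. Then $|h_i|\le2^{-i-2}$. Give the $i$th variable the value $h_{i-1}$, and its negation the value $-h_{i-1}$. Let $g(t)$ be the minimum, over clauses, of the largest value of a literal in the clause.

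If $g(t)>0$, the signs of $h_0,\dots,h_{\ell-1}$ give a satisfying assignment. We may therefore assume $g(0),g(1)\le0$.

Conversely, take a satisfying assignment. Set $h_\ell=0$ and $h_{i-1}=\pm(h_i+2^{-i-2})$, with the signs it prescribes. Downward induction gives $|h_i|\le2^{-i-2}-\Delta$ and $|h_{i-1}|\ge\Delta$. So $t^*=2h_0+1/2$ lies in $[0,1]$, and $g(t^*)\ge\Delta$.

To avoid subtraction, we use the usual dual-rail encoding of monotone circuits [12]. Represent a function $h$ with $|h|\le1/4$ by the pair $\frac14+\frac t2\pm h$. Then $h_0$ is the pair $(t,\frac12)$. Negation swaps the entries, and adding a constant shifts them in opposite directions. A maximum takes the maximum of the first entries and the minimum of the second, and a minimum does the reverse.

An acyclic circuit without subtraction thus computes $z^\pm=\frac14+\frac t2\pm g$. Extend it to compute

$$\zeta_j=1-z^-(1)+\min\{\max(z^+,z^-),\ z^-+100j\tau\},\qquad j=1,\dots,J.$$

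Let $n\ge\ell$ be its number of gates. All gates are monotone, so $z^-$ and $\zeta_j$ are nondecreasing in $t$. We have:

- $\zeta_j(1)=1$, and $\zeta_j(0)=\zeta^\circ\ge0$ does not depend on $j$.
- If $g(t)\le0$, all $\zeta_j(t)$ are equal.
- $\zeta_j(t^*)\ge\zeta^\circ+100\tau$ and $\zeta_{j+1}(t^*)-\zeta_j(t^*)=100\tau$.

### Step 2: The instance

Let $M=n^3$. If $p=d$, put $x=\xi/(MJ)$. If $p>d$, fix a rational $x\in(0,1]$ within $\xi$ of $1/\sqrt\kappa$. Define $\phi$ and $\mu$ by

$$\phi=\frac1{1+x},\qquad \phi+\mu=\frac{1+\xi}{(1-3\xi)x}.$$

Apply Proposition 2 with $r_0=\xi\bar r$, $\rho=1/2$ and $\delta=\tau/n$. Let $m_0=O(n^2)$ exceed its mass bound by 1, and put $U=2m_0/\xi$. Since $m_0$ does not depend on $\gamma$, we may take

$$\gamma=\min\Big\{\gamma_0,\ \frac{\xi x}2,\ \frac1{JMU\mu},\ \frac{1-\phi}{2+\mu}\Big\}. \tag{6}$$

Note that $2\omega=\gamma r_0$. Call $[r_0,r_0(1+\gamma)]$ the *window*, and let $t(r)=[(r/r_0-1)/\gamma]$. Let $y_j$ be the output signal for $\zeta_j$. The gates are 1-Lipschitz in the maximum norm, so $|y_j-\zeta_j(t(r))|\le\tau$ in the window.

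We add contents of size 1 and classes of storage 1, with blur $\omega\tau$.

*Relays.* For each $j$, add a content $v_j$ with fans of mass $1/J$. They can cache $v_j$ at cost 0, or the output content of $\zeta_j$ at cost $\psi$. Item 4 of Proposition 2 permits this.

*Rows.* Add $M$ rows of $J$ contents each. Give these $MJ$ contents distinct numbers $\beta_k$ from $\{\omega\tau\xi^i/2:1\le i\le MJ\}$. A content $k$ in position $j$ has three classes, with masses in units of $U$:

- Passive fans of mass $1-\phi$.
- *Active fans* of mass $\phi$. Their cost for $k$ is uniform on $[\beta_k,2\beta_k]$. If $j<J$, they can instead *move*, that is, cache the next content of the row at nominal cost $50\omega\tau$.
- *Helpers* of mass $\mu$, who are fans of nothing. They can cache $k$ at cost $\pi_0=(1-2\xi)xr_0$, or $v_j$ at cost $\omega\zeta^\circ$.

The instance has polynomial size, and Proposition 1 applies to it. Since $1/\gamma$ is polynomial in $n$, there are $O(n^2)$ contents outside the rows. Hence $MJ\ge(1-\xi)N$ for all large formulas.

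### Step 3: Thresholds of the helpers and active fans

For every $r$, we have $\Psi_{v_j}\le\omega(y_j^++\tau)$. Otherwise all fans of $v_j$ would cache it, and its benefit would be zero.

In the window, we also have $\Psi_{v_j}\ge\omega(y_j-\tau)$. Otherwise no fan would cache $v_j$, and (6) would give $\Psi_{v_j}\ge r_0\min\{B,1/(JMU\mu)\}\ge2\omega$, a contradiction.

Put $\pi_j=\pi_0+(\Psi_{v_j}-\omega\zeta^\circ)^+$. Then, for every $r$,

$$\big|\pi_j-\pi_0-\omega\big(\zeta_j(t(r))-\zeta^\circ\big)\big|\le2\omega\tau. \tag{7}$$

In the window, this follows from the two bounds above. Below the window, it follows from monotonicity of $\Psi_{v_j}(r)$ and $\pi_j\ge\pi_0$. Above the window, monotonicity gives the lower bound, and item 2 of Proposition 2 gives the upper bound.

Fix a row and index its contents by position. Comparing surpluses gives two rules:

- All helpers of $j$ cache $j$ if $\Psi_j>\pi_j+\omega\tau$, and none does if $\Psi_j<\pi_j-\omega\tau$. Call $j$ *high* in the first case and *low* in the second.
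- For $j<J$, active fans of $j$ move only if $\Psi_{j+1}-\Psi_j\ge49\omega\tau$. They all move if this difference exceeds $51\omega\tau$.

Let $f_j$ be the mass that moves from $j$, with $f_0=f_J=0$.

### Step 4: The profit is small when $g(t(r))\le0$

By (7), the $\pi_j$ for $1\le j\le J$ differ by at most $4\omega\tau$. We claim that nobody moves.

Otherwise, choose $i<j$ with $f_{i-1}=f_j=0$ and $f_i,\dots,f_{j-1}>0$. Then $\Psi_j\ge\Psi_i+49\omega\tau$, so all active fans of $j$ cache $j$. If some helpers cache $i$, then $i$ is not low, so $j$ is high and all its helpers cache it. Thus $A_j\ge A_i$ and $R_j\le R_i$. This gives $\Psi_j\le\Psi_i$, a contradiction.

We now bound the served requests for $r>0$. (At $r=0$ there are none.) If all active fans of a row content $k$ cache it, then $S_k\le1-\phi$. Otherwise $\Psi_k\le2\beta_k<\pi_0$, so only fans cache $k$, and $A_k+R_k=1$. In that case

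$$S_k\le\frac B{1+B},\qquad S_k=\frac{\Psi_kA_k}r\le\frac{2\beta_k}r,\qquad S_k=0\ \text{ if }\beta_k\ge rB.$$

Use the first bound for the largest $\beta_k$ below $rB$, and the second for all smaller ones. Over all rows, such contents serve at most $B/(1+B)+4B\xi$ requests.

The helpers contribute at most $MJ\mu$ to $E$. The EDs of the circuit and the relays have mass at most $m_0/U=\xi/2$. They contribute at most this much to each of $E$, $\sum_kD_k$ and $\sum_kS_k$. Substituting in (4) gives

$$\frac{V(r)}U\le V_0:=MJ\Big[(p-d)\frac{1+\xi}{(1-3\xi)x}+\frac{\bar r\,x}{1+x}\Big]+\bar r\Big[\frac B{1+B}+5B\xi\Big]. \tag{8}$$

### Step 5: The profit is large at $r=r_0(1+\gamma t^*)$

Every row content has load at least $(1-\phi)/(2+\mu)$, so its benefit is at least $2\omega$ by (6). Also $\Psi_{v_j}\ge\omega(\zeta^\circ+98\tau)$. Hence all active fans and all helpers cache something. By (6) and (7),

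$$(1-3\xi)xr\le\pi_j-\omega\tau,\qquad \pi_j+\omega\tau\le(1-\xi)xr.$$

Three observations follow.

1. If $j$ is low, then $x\phi=1-\phi\le R_j<(1-\xi)x(\phi+f_{j-1}-f_j)$. Hence $f_j<f_{j-1}-\xi\phi$.
2. If $j$ is high, then $1\ge R_j>(1-3\xi)x(\phi+\mu+f_{j-1}-f_j)$. Hence $f_{j-1}<f_j-\xi\phi$.
3. By (7), $\pi_{j+1}-\pi_j\ge96\omega\tau$. If $j$ is not high and $j+1$ is not low, then $\Psi_{j+1}-\Psi_j\ge94\omega\tau$, so $f_j=\phi$.

Thus every $j\in\{1,\dots,J-1\}$ with $f_j<\phi$ has a neighbor whose $f$-value is smaller by more than $\xi\phi$. Following such neighbors, we reach $0$ or $J$ in fewer than $1/\xi$ steps. Therefore $f_j=\phi$ whenever $1/\xi\le j\le J-1/\xi$.

Each row thus has at least $(1-2\xi)J$ positions with $f_{j-1}=f_j=\phi$. Such a position is not high, by observation 2. So it is unsaturated, and $S_j=R_j=1$. Its active fans and helpers contribute $\phi+\mu\ge1/x$ to $E$. Since $r\le2\xi\bar r\le d-s$, formula (4) gives

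$$\frac{V(r)}U\ge V_1:=(1-2\xi)^2MJ\Big[\frac{p-d}x+\bar r\Big]. \tag{9}$$

### Step 6: The gap

If $p=d$, then (8), (9) and $x=\xi/(MJ)$ give

$$\frac{V_1}{V_0}\ge\frac{(1-2\xi)^2(1-\xi)N}{B/(1+B)+6B\xi}.$$

If $p>d$, then $MJ\ge\xi^{-2}$. As $\xi\to0$, uniformly in $M$,

$$\frac{V_1}{V_0}\longrightarrow\frac{\sqrt\kappa+\kappa}{\sqrt\kappa+\kappa/(1+\sqrt\kappa)}=\Gamma.$$

In both cases, a small enough $\xi$ gives $V_1/V_0>(1-\epsilon)\Gamma$.

If the formula is satisfiable, every $(1-\epsilon)\Gamma$-shortlist therefore contains some $r$ with $V(r)>UV_0$. By Step 4, this point has $g(t(r))>0$. If the formula is unsatisfiable, no point has $g(t(r))>0$. Evaluating $g$ on the list decides satisfiability in polynomial time.

### Step 7: Algorithms with an oracle

We show that valid oracle answers can be guessed and checked.

First, every $\epsilon'$-equilibrium is within $\epsilon'$ of $\Psi(r)$ in the maximum norm. To see this, apply $(*)$ at a coordinate where the two vectors differ most.

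Second, for unit storage, $A_k$ and $R_k$ are computable exactly in polynomial time at rational $\Psi$. For each class, condition on $\theta_k$ and on being a fan of $k$. What remains is a one-dimensional integral of a product of piecewise polynomials, each with a bounded number of pieces and bounded degree.

Third, the densities are at most $2^{\rm poly}$ and $D_k\ge2^{-\rm poly}$, so each $X_k$ is $2^{\rm poly}$-Lipschitz in $\Psi$. Rounding $\Psi(r)$ to polynomially many bits thus gives an $\epsilon'$-equilibrium for any requested $\epsilon'\ge2^{-\rm poly}$.

Consider a run of the algorithm with checked oracle answers whose output list contains no $r$ with $g(t(r))>0$. Such a run exists exactly when the formula is unsatisfiable, and it can be verified in polynomial time. Hence NP = coNP. ∎
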